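# Ranking agents across many tasks with the stopping boundaries of a single task

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning agents are usually compared on a benchmark whose tasks have different score distributions, with a few runs per task. The AdaStop test of Mathieu et al. (2024) treats one task, and its finite-sample guarantee concerns equality of distributions. Its authors ask for guarantees that cover a collection of tasks, the comparison of means, and the direction of the conclusion. We obtain all three for scores in $[0,1]$.

Take any boundaries that give a group sequential range test level $\alpha$ when all agents toss identical coins. We prove that, with the same boundaries, the probability of any wrong claim about the order of the benchmark means is at most $\alpha$. This holds for any number of agents, tasks, interims and runs. The only condition is that the task means of each agent fit in an interval of length $1-\alpha$, which a rescaling of the scores enforces. The condition is not needed for two agents or for one interim. Without it, the general bound is $\alpha+7\alpha^{5/2}$ for $\alpha\le 0.05$. For unbounded scores, we prove that Smirnov's exact two-sample critical values remain valid for comparing performance profiles.

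## 1 Introduction

A typical experiment in deep reinforcement learning (RL) trains several agents a few times on each of a few dozen tasks, averages the scores and reports a ranking. Runs are expensive, so one would like to stop once the ranking is clear.

AdaStop (Mathieu et al., 2024) addresses this need with group sequential permutation tests. It leaves three questions open. It considers a single task. Its guarantee for means is asymptotic and concerns two agents. It also does not bound the probability of ordering two agents the wrong way, which is why its authors only call an agent "most likely better" than another.

A tempting solution is to pool the scores, compute stopping boundaries as if all tasks and all agents were the same, and read the ranking from the signs of the differences. Neither simplification is obviously safe. Differences between tasks reduce the variance of a pooled sum, but a smaller variance does not imply a smaller probability of crossing a boundary. Agents with different means also have different variances and skewness, so the translation argument behind Tukey's Gaussian test is unavailable.

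We prove that both simplifications are safe for the sequential range test. The proof compares crossing probabilities directly, with no union bound over agents or interims and no normal approximation.

Section 2 describes the problem and the limits of our answer. Section 3 reviews earlier work and the tools we use. Section 4 gives the test and the theorems, and Section 5 illustrates them. The proofs are in Appendices A to C.

## 2 Multi-task comparison as a testing problem

### 2.1 Definitions

There are $L\ge2$ **agents** and a fixed **benchmark** of $M$ tasks. The experiment has at most $K$ **interims**. At each interim, an agent is run $N$ times on each task, which gives $n=MN$ **scores**. All scores are independent, and the law of a score depends only on the agent and the task.

For scores in $[0,1]$, let $p_{l,i}$ be the mean score of agent $l$ on the task of run $i\le n$. The **benchmark mean** of agent $l$ and the **spread** of the benchmark are

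$$\mu_l=\frac1n\sum_{i=1}^n p_{l,i},\qquad \eta=\max_l\Big(\max_i p_{l,i}-\min_i p_{l,i}\Big).$$

The claim "$l$ beats $l'$" is wrong if $\mu_l\le\mu_{l'}$. The **directional family-wise error** (dFWE) is the probability of at least one wrong claim. It counts both false rejections of equality and reversed rankings.

### 2.2 Current approaches

Agarwal et al. (2021) recommend stratified bootstrap intervals for aggregate scores and performance profiles. These have no finite-sample guarantee, and Mathieu et al. (2024) list sound aggregation over tasks as an open problem.

Concentration inequalities and confidence sequences (Hoeffding, 1963; Howard et al., 2021) do allow different laws. They bound the crossing probability from above and generally leave part of the level unused.

One can also draw the task of each run at random, which makes the scores of an agent identically distributed. This adds noise, does not apply to scores already logged in a balanced design, and leaves the problem of unequal agents untouched.

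### 2.3 Limitations

Our boundaries are fixed in advance, so the test does not adapt to a small variance. It has no step-down stage. It is best suited to success rates, because other bounded scores are rounded at random. Some assumption such as boundedness is unavoidable for means (Bahadur and Savage, 1956). The conclusions concern the given benchmark, not unseen tasks.

We do not prove that AdaStop's own permutation test remains exact on pooled scores. In general, the pooled permutation test of the difference of means does not. Let $Y_1,Y_2$ be uniform on $[0,1]$. Let $X_1$ be uniform on $[1/4,3/4]$ and $X_2$ uniform on the rest of $[0,1]$. The two samples have the same average law. The two-sided permutation p-value exceeds $2/3$ exactly when one sample is nested inside the other. This has probability

$$\mathbb E\big[X_1^2+X_2^2-4X_1X_2+2\min(X_1,X_2)\big]=\tfrac7{24}<\tfrac13 .$$

## 3 Hypothesis testing with heterogeneous scores

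### 3.1 Literature overview

**Unequal success probabilities.** The closest earlier result is due to Hoeffding (1956). Among sums of $n$ independent Bernoulli variables with a given mean, the binomial gives the least probability to any integer interval containing that mean. This settles our problem for two agents and one interim. Exact comparisons of this kind can fail for boundary crossing: Barber and Samworth (2025) show that the Simes test can exceed its level when p-values are valid only on average.

**Sequential ranking.** Range tests go back to Tukey (1953), and group sequential boundaries are treated by Jennison and Turnbull (2000). Snyder et al. (2026) compare robot policies sequentially. Badithela et al. (2026) rank several policies with sequential Holm and fixed-sequence procedures, which allocate the level among separate tests. We use the joint crossing probability of all pairs at all interims.

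**Distribution functions.** For non-identically distributed data, Bretagnolle's inequality compares convex functionals of the empirical process with the i.i.d. case. It loses a constant factor in tail probabilities (Shorack and Wellner, 1986, Chapter 25). Hultberg et al. (2026) give anytime-valid bands for the average distribution function. We know of no published exact comparison for the two-sample Smirnov statistic.

**Origin of the tools.** Lemma 1 is a form of the capacity argument of Gurvits (2008, 2009) for van der Waerden's permanent conjecture. Lemma 2 is the log-concavity of height differences known for random surfaces (Sheffield, 2005). Lemma 3, which handles unequal agents, appears to be new. It uses the construction of Knothe (1957) under the condition of Holley (1974). It is related to the inequalities of Rinott and Saks (1993) and to the entropy proofs of Gozlan et al. (2021).

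### 3.2 Background material

#### 3.2.1 Relative entropy

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(x,y)$ for its value on two Bernoulli laws. We use its chain rule, its joint convexity and the data-processing inequality. The last of these gives

$$\log Q(A)\ge-\mathrm{KL}(\nu\,\|\,Q)\qquad\text{whenever }\nu(A)=1. \tag{1}$$

#### 3.2.2 The four functions theorem

Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum on $\mathbb Z^d$. Suppose that finitely supported nonnegative functions satisfy $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ for all $x,y$. Then $\sum f_1\sum f_2\le\sum f_3\sum f_4$ (Ahlswede and Daykin, 1978).

Write $f\preceq g$ if $f(x)g(y)\le f(x\wedge y)g(x\vee y)$ for all $x,y$. This relation is preserved by products. By the theorem, it is also preserved by summing out coordinates, when the sums have finitely many terms.

If $\rho$ is log-concave on $\mathbb Z$ with interval support, then $F(x)=\rho(x_i-x_j)$ satisfies $F\preceq F$. Indeed, the differences at $x\wedge y$ and $x\vee y$ lie between those at $x$ and $y$, and have the same sum. Indicators of intervals and laws of sums of independent Bernoulli variables are such functions $\rho$.

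#### 3.2.3 Lorentzian polynomials

These are needed only for Theorem 2. A set $B\subset\mathbb Z^d$ is *M-convex* if, whenever $x,y\in B$ and $x_i>y_i$, there is a $j$ with $x_j<y_j$ and $x-e_i+e_j\in B$. Let $\mathcal N$ be the linear map sending $z^\beta$ to $z^\beta/\beta!$. We use the following results of Brändén and Huh (2020).

- **(L1)** If $B\subset\mathbb N^d$ is nonempty and M-convex, then $\mathcal N(\sum_{\beta\in B}z^\beta)$ is Lorentzian (Theorem 3.10).
- **(L2)** If $\mathcal N(f)$ and $\mathcal N(g)$ are Lorentzian, then so is $\mathcal N(fg)$ (Corollary 3.8). Linear forms with nonnegative coefficients are Lorentzian.
- **(L3)** Derivatives in nonnegative directions preserve the Lorentzian property (Corollary 2.11). The Hessian of a Lorentzian quadratic has nonnegative entries and at most one positive eigenvalue.

## 4 The pooled sequential range test

*Definition of the test statistic.* Each score $e\in[0,1]$ is counted as a success with probability $e$, using fresh randomness. Binary scores are therefore unchanged. Let $S_{l,k}$ be the number of successes of agent $l$ in the first $k$ interims, with $S_{l,0}=0$.

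> **Algorithm 1.** Fix integers $b_1,\dots,b_K\ge0$. Initially all pairs of agents are open. For $k=1,\dots,K$:
> 1. Run each agent that belongs to an open pair $N$ times on each task, and compute its $S_{l,k}$.
> 2. For each open pair with $S_{l,k}-S_{l',k}>b_k$, claim that $l$ beats $l'$ and close the pair.
> 3. Stop if no pair is open.

For the analysis, we regard all $LKn$ scores as generated in advance.

*Definition of the boundaries.* Let

$$R=\{S_{l,k}-S_{l',k}\le b_k\ \text{ for all }k,l,l'\}$$

be the event that no claim is made. For $r\in[0,1]^K$, let $\pi_r$ be the law of a path with independent increments $\mathrm{Bin}(n,r_1),\dots,\mathrm{Bin}(n,r_K)$. For a scalar $q$, write $\pi_q$ for $\pi_{(q,\dots,q)}$. We require

$$\pi_r^{\otimes L}(R)\ge1-\alpha\qquad\text{for all }r\in[0,1]^K. \tag{2}$$

In this condition all agents are identical, and all runs of an interim are tosses of the same coin. The level may be spent over the interims in any way.

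### 4.1 Theoretical guarantees

**Theorem 1 (Ranking benchmark means).** *Let $\alpha\in(0,1)$ and let the boundaries satisfy (2). For any $L,M,K,N$ and any score distributions on $[0,1]$, Algorithm 1 has the following properties.*

*(a) If $\eta\le1-\alpha$, then $\mathrm{dFWE}\le\alpha$. In particular, $\mathrm{dFWE}\le\alpha$ on every benchmark when the algorithm is applied to the rescaled scores $\alpha/2+(1-\alpha)e$.*

*(b) If $K=1$ or $L=2$, then $\mathrm{dFWE}\le\alpha$ for every $\eta$. When $L=2$, it suffices to check (2) at $r=(1/2,\dots,1/2)$.*

*(c) If $\alpha\le0.05$, then $\mathrm{dFWE}\le\alpha+7\alpha^{5/2}$ for every $\eta$.*

The proof is in Appendix A.

*Sharpness.* Identical agents on identical tasks form a benchmark with $\eta=0$, so (2) is necessary for constant $r$. When $K=1$ or $L=2$, the theorem therefore characterizes the valid boundaries. In the other cases, the only additional demand on the boundaries is that $r$ may vary between interims.

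*Early accept.* Closing a pair without a claim can only remove claims. Any data-dependent rule for abandoning comparisons therefore preserves the theorem.

*Power of the test.* Suppose that $\mu_l-\mu_{l'}\ge\Delta>0$ and $nk\Delta\ge b_k+\sqrt{nk\log(1/\beta)}$. By Hoeffding's inequality, $S_{l,k}-S_{l',k}>b_k$ with probability at least $1-\beta$. Only the total number of runs enters, so one run per task can suffice on a large benchmark.

For unbounded scores we compare performance profiles. Consider two agents with arbitrary real scores. Let $\bar F$ and $\bar G$ be their distribution functions averaged over the tasks, so that the profiles are $1-\bar F$ and $1-\bar G$. Let $D_k(t)$ be the number of scores at most $t$ of the first agent, minus that of the second, after $k$ interims.

Fix an integer $b\ge1$. Claim $\bar F(t)>\bar G(t)$ wherever $D_k(t)>b$, and claim the reverse wherever $D_k(t)<-b$. Let

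$$\gamma_m(b)=2\binom{2m}{m}^{-1}\sum_{j\ge1}(-1)^{j-1}\binom{2m}{m-j(b+1)}.$$

This is the probability of making a claim from two i.i.d. samples of size $m$ with the same continuous law (Gnedenko and Korolyuk, 1951).

**Theorem 2 (Comparing performance profiles).** *For any score distributions, the probability of a false claim at some threshold at interim $k$ is at most $\gamma_{nk}(b)$, and this bound is attained. The probability of a false claim at some threshold and some interim $k\le K$ is at most $2\gamma_{nK}(b)$.*

The proof is in Appendix C.

## 5 Illustrations

**Two agents.** By Theorem 1(b), the boundaries come from a fair-coin random walk. Take $K=5$, $\alpha=0.05$ and a constant boundary. For large $n$ it is close to $2.04\sqrt{nK/2}$, the O'Brien–Fleming value (Jennison and Turnbull, 2000). The maximal form of Hoeffding's inequality requires $2.72\sqrt{nK/2}$. It needs about $1.8$ times as many runs to reach the same threshold on mean scores.

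**Several agents.** Fair coins need not be the worst case in (2). For $L=6$, $K=1$, $n=2$ and $b_1=0$, the probability of $R$ is $0.0161$ at $r=1/2$ and $0.0154$ at $r=1/3$.

**Profiles.** With 26 tasks and 5 runs per task, $\gamma_{130}(21)<0.05$. Every threshold at which two empirical profiles differ by at least $22/130$ can be reported, with its sign, at simultaneous confidence $95\%$.

## 6 Conclusion and future works

Boundaries computed for identical agents on one task support directional conclusions about the means of different agents on many tasks, at every sample size. Smirnov's critical values have the same property for performance profiles.

We do not know whether the remainder in Theorem 1(c) can be removed, or whether the factor 2 in Theorem 2 can be replaced by the exact i.i.d. crossing probability. The most useful next step would be an exact test that also adapts to the variance within tasks.

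## Appendix A. Proof of Theorem 1

We first replace the different tasks by a single reweighted mixture, which gains a relative entropy term. We then replace the different agents by identical ones, which costs a relative entropy term. The gain pays for the cost.

### A.1 Three lemmas

Consider independent variables divided into groups, and an event $A$ invariant under permutations within each group. Its probability is a multilinear function $\Phi$ of the laws of the variables. We say that $A$ has **property (AF)**, after Alexandrov and Fenchel, if

$$\Phi(P,Q,\dots)^2\ge\Phi(P,P,\dots)\,\Phi(Q,Q,\dots)$$

for any two variables of the same group, any laws $P,Q$, and any fixed laws of the other variables. Below, $u$ is the uniform law on the indices of a group.

**Lemma 1 (Pooling tasks).** *Let $A$ have property (AF), and let the variables of group $g$ have laws $P_{g,1},\dots,P_{g,n_g}$. Suppose that $\Phi>0$ whenever each variable is given a mixture of the laws of its group. Then there are probability vectors $w_g$ with positive entries such that*

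$$\log\mathbb P(A)\ge\log\mathbb Q(A)+\sum_g n_g\,\mathrm{KL}(u\,\|\,w_g),$$

*where under $\mathbb Q$ the variables of group $g$ are i.i.d. with law $\sum_i w_{g,i}P_{g,i}$.*

**Lemma 2.** *Consider one or more paths $(S_{l,k})_{k\le K}$. Let each increment be the sum of its own group of $\{0,1\}$-valued variables, all independent. Any event defined by simultaneous upper and lower bounds on the $S_{l,k}$ and on the differences $S_{l,k}-S_{l',k}$ has property (AF).*

**Lemma 3 (Pooling agents).** *Let $q_1,\dots,q_L\in(0,1)$. Put $\nu_l=\pi_{q_l}^{\otimes L}(\cdot\mid R)$ and*

$$E_q=\{S_{l,k}-S_{l',k}\le b_k\ \text{ for all }k\text{ and all }l,l'\text{ with }q_l\le q_{l'}\}.$$

*Then, for any $r_1,\dots,r_L\in(0,1)^K$,*

$$\log(\pi_{r_1}\otimes\dots\otimes\pi_{r_L})(E_q)\ge-\frac1L\sum_{l=1}^L\mathrm{KL}\big(\nu_l\,\|\,\pi_{r_l}^{\otimes L}\big).$$

The lemmas are proved in Appendix B.

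The success indicators are independent Bernoulli variables with parameters $p_{l,i}$. We may assume that these lie in $(0,1)$. Indeed, replacing each $p$ by $\varepsilon+(1-2\varepsilon)p$ preserves the order and the ties of the means and does not increase $\eta$, and we can then let $\varepsilon\to0$.

No wrong claim is made on the event $E:=E_\mu$. It therefore suffices to bound $\mathbb P(E)$ from below.

### A.2 Simplified proof for $L=2$

Suppose that $\mu_1<\mu_2$. Then $E$ only bounds $S_{1,k}-S_{2,k}$ from above. Raising the success probabilities of agent 1 until $\mu_1=\mu_2$ cannot increase the probability of these bounds. The case $\mu_1>\mu_2$ is symmetric. It thus suffices to bound $\mathbb P(R)$ when $\mu_1=\mu_2$.

At each interim, put the success indicators of agent 1 and the failure indicators of agent 2 in one group. This group has $2n$ Bernoulli variables with average parameter $1/2$. If $T_k$ is the cumulative sum over groups, then $R=\{|T_k-nk|\le b_k\text{ for all }k\}$.

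Let $Q_r$ be the law under which group $k$ is i.i.d. Bernoulli$(r_k)$. Lemmas 1 and 2 and data processing give some $r\in(0,1)^K$ with

$$\log\mathbb P(R)\ge\log Q_r(R)+2n\sum_k\mathrm{kl}(\tfrac12,r_k).$$

The event $R$ is invariant under flipping all the variables. Hence each variable has mean $1/2$ under $\nu=Q_{1/2}(\cdot\mid R)$, and

$$\mathrm{KL}(\nu\,\|\,Q_r)=-\log Q_{1/2}(R)+2n\sum_k\mathrm{kl}(\tfrac12,r_k).$$

By (1), $\mathbb P(R)\ge Q_{1/2}(R)=\pi_{1/2}^{\otimes2}(R)$. This proves (b) for $L=2$.

### A.3 Proof of part (a)

Take one group for each agent and interim. For any positive probability vectors $w_{l,k}$, define

$$r_{l,k}=\sum_i w_{l,k,i}\,p_{l,i},\qquad \Lambda=n\sum_{l,k}\mathrm{KL}(u\,\|\,w_{l,k}),\qquad D=n\sum_{l,k}\mathrm{kl}(\mu_l,r_{l,k}),$$

and put $\mathbb Q=\pi_{r_1}\otimes\dots\otimes\pi_{r_L}$.

The event $E$ has property (AF) by Lemma 2. It contains the outcome with no success, so the positivity condition of Lemma 1 holds. Hence, for some choice of weights,

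$$\log\mathbb P(E)\ge\log\mathbb Q(E)+\Lambda. \tag{3}$$

We next show that, for every choice of weights,

$$\log\mathbb Q(E)\ge\log(1-\alpha)-\frac{D}{1-\alpha}. \tag{4}$$

Fix $l$, and put $P=\pi_{\mu_l}^{\otimes L}$ and $Q=\pi_{r_l}^{\otimes L}$. By (2), both give $R$ probability at least $1-\alpha$. The chain rule for the partition $\{R,R^c\}$ gives

$$\mathrm{KL}(P\,\|\,Q)\ge P(R)\,\mathrm{KL}\big(P(\cdot\mid R)\,\|\,Q(\cdot\mid R)\big).$$

Therefore

$$\mathrm{KL}\big(P(\cdot\mid R)\,\|\,Q\big)=\mathrm{KL}\big(P(\cdot\mid R)\,\|\,Q(\cdot\mid R)\big)-\log Q(R)\le\frac{\mathrm{KL}(P\,\|\,Q)}{1-\alpha}-\log(1-\alpha).$$

Here $\mathrm{KL}(P\,\|\,Q)=Ln\sum_k\mathrm{kl}(\mu_l,r_{l,k})$. Averaging over $l$ and applying Lemma 3 with $q=\mu$ gives (4).

It remains to compare $D$ with $\Lambda$. Data processing always gives $D\le\Lambda$. If $\eta\le1-\alpha$, we can write

$$p_{l,i}=\alpha c_l+(1-\alpha)x_{l,i}\qquad\text{with }c_l,\ x_{l,i}\in[0,1].$$

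Joint convexity, followed by data processing, then yields

$$\mathrm{kl}(\mu_l,r_{l,k})\le(1-\alpha)\,\mathrm{kl}\Big(\sum_iu_ix_{l,i},\ \sum_iw_{l,k,i}\,x_{l,i}\Big)\le(1-\alpha)\,\mathrm{KL}(u\,\|\,w_{l,k}).$$

Thus $D\le(1-\alpha)\Lambda$. With (3) and (4), this gives $\mathbb P(E)\ge1-\alpha$. ∎

### A.4 Proof of part (b) for $K=1$

The laws $\pi_q^{\otimes L}(\cdot\mid R)$ are exchangeable and form an exponential family in $\sum_lS_{l,1}$. Their support contains $(0,\dots,0)$ and $(n,\dots,n)$. The mean of each coordinate therefore increases continuously and strictly from $0$ to $n$ as $q$ runs over $(0,1)$.

Choose $q_l$ so that this mean is $n\mu_l$. Then $E_q=E$, and

$$\mathrm{KL}\big(\nu_l\,\|\,\pi_{r_l}^{\otimes L}\big)=-\log\pi_{q_l}^{\otimes L}(R)+Ln\big[\mathrm{kl}(\mu_l,r_{l,1})-\mathrm{kl}(\mu_l,q_l)\big].$$

Lemma 3 gives $\log\mathbb Q(E)\ge\log(1-\alpha)-D$. We conclude with (3) and $D\le\Lambda$. ∎

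### A.5 Proof of part (c)

Consider an auxiliary experiment, with probability $\mathbb P_0$ and expectation $\mathbb E_0$. Each run of group $(l,k)$ draws an independent uniform index $I\le n$ and succeeds with probability $p_{l,I}$. By (4) with uniform weights, $\mathbb P_0(E^c)\le\alpha$.

Take the weights of (3), and put

$$v_{l,k,i}=\log w_{l,k,i}-\frac1n\sum_j\log w_{l,k,j}.$$

Let $V$ be the sum of $v_{l,k,I}$ over all runs. Tilting by $e^V$ gives the indices the laws $w_{l,k}$, so

$$\mathbb E_0\,e^V=e^\Lambda,\qquad\mathbb E_0[\mathbf 1_Ee^V]=e^\Lambda\,\mathbb Q(E)\le\mathbb P(E).$$

If $V=0$, we are done. Otherwise put $X=V/\sqrt{\operatorname{Var}V}$ and $\varphi(t)=\mathbb E_0[\mathbf 1_Ee^{tX}]$. It suffices to bound $\varphi$ from below on $[0,\infty)$.

Since $\operatorname{Var}V=\sum_{l,k,i}v_{l,k,i}^2$, the variable $X$ is a sum of independent centered terms bounded by 1 in absolute value, with total variance 1. Hence $\mathbb E_0X^4\le4$, and Bennett's bound gives $\log\mathbb E_0e^{tX}\le e^t-1-t$.

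Each $tX$ is itself the variable $V$ of some choice of weights. We may therefore apply (4) and $D\le\Lambda$ to it:

$$\varphi(t)\ge(1-\alpha)\big(\mathbb E_0e^{tX}\big)^{-\alpha/(1-\alpha)}\ge1-\alpha-\alpha(e^t-1-t). \tag{5}$$

We now show that only small $t$ matter. Put $m_j=\mathbb E_0[\mathbf 1_EX^j]$, and write $\mathbb E_0[\mathbf 1_{E^c}X^4]=4y^2$ with $y\in[0,1]$. Hölder's inequality on $E^c$ gives, for $\alpha\le0.05$,

$$|m_1|\le\sqrt{2y}\,\alpha^{3/4},\qquad m_2\ge1-2\sqrt\alpha\ge0.55,\qquad m_4\le4(1-y^2).$$

Let $c=\sqrt{m_4/m_2}$. By the Jensen and Cauchy–Schwarz inequalities,

$$\varphi''(t)\ge m_2e^{tm_3/m_2}\ge m_2e^{-ct},\qquad\text{so}\qquad\varphi'(t)\ge-|m_1|+\frac{m_2}{c}\big(1-e^{-ct}\big).$$

The number $z=c|m_1|/m_2$ satisfies

$$z^2\le\frac{8y(1-y^2)\,\alpha^{3/2}}{0.55^3}<0.21,$$

because $y(1-y^2)\le0.385$. Thus $z<0.46$ and $-\log(1-z)\le1.34z$. It follows that $\varphi'(t)\ge0$ once $t\ge1.34|m_1|/m_2$, and in particular for $t\ge t_0:=3.45\,\alpha^{3/4}$.

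The minimum of $\varphi$ is therefore reached in $[0,t_0]$. Since $t_0\le0.365$, we have $e^t-1-t\le0.57\,t_0^2\le7\alpha^{3/2}$ on this interval. Now (5) gives $\mathbb P(E)\ge1-\alpha-7\alpha^{5/2}$. ∎

## Appendix B. Proofs of Lemmas 1, 2 and 3

### B.1 Proof of Lemma 1

We treat the groups one after another, so it suffices to consider one group, with laws $P_1,\dots,P_n$. By homogeneity, $\Phi$ and (AF) extend to finite positive measures. Write $P^{[j]}$ for $j$ copies of $P$.

We construct, for each $m\le n$, a measure $\lambda_m=\frac1m\sum_{i\le m}t_iP_i$. The weights depend on $m$, are positive and have product 1. They will satisfy

$$\Phi(\lambda_m^{[m]},P_{m+1},\dots,P_n)\le\Phi(P_1,\dots,P_n).$$

Start with $\lambda_1=P_1$. Given $\lambda_{m-1}$, put

$$c_j=\Phi(P_m^{[j]},\lambda_{m-1}^{[m-j]},P_{m+1},\dots,P_n),\qquad0\le j\le m.$$

This sequence is positive, and it is log-concave by (AF). With $\theta=c_1/c_0$, we thus have $c_j\le c_1\theta^{j-1}$ for all $j$. Set

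$$\lambda_m=\theta^{1/m}\Big(\frac{m-1}m\lambda_{m-1}+\frac1{m\theta}P_m\Big).$$

Its weights again have product 1. By multilinearity,

$$\Phi(\lambda_m^{[m]},P_{m+1},\dots,P_n)=\sum_j\binom mj\Big(\frac1m\Big)^j\Big(1-\frac1m\Big)^{m-j}\theta^{1-j}c_j\le c_1.$$

Since $c_1$ is the value at the previous step, the induction is complete.

Finally, write $\lambda_n=\bar t\sum_iw_iP_i$, where $\bar t=\frac1n\sum_it_i$ and $w_i=t_i/(n\bar t)$. The scalar $\bar t$ contributes a factor $\bar t^{\,n}$ to $\Phi$. Because $\prod_it_i=1$, we have $\log\bar t=\mathrm{KL}(u\,\|\,w)$. ∎

### B.2 Proof of Lemma 2

Fix two variables in the group $(l^*,k^*)$. Let $h(j)$ be the probability of the event when their sum is set to $j$. For two laws $P,Q$ on $\{0,1\}$,

$$\Phi(P,Q)^2-\Phi(P,P)\Phi(Q,Q)=\big(h(1)^2-h(0)h(2)\big)\big(P(0)Q(1)-P(1)Q(0)\big)^2.$$

It remains to prove that $h(0)h(2)\le h(1)^2$.

Introduce integer coordinates $z_{l,k}$, a common starting coordinate $z_o=z_{l,0}$, and one extra coordinate $z_*$. Write $z_-$ for $z_{l^*,k^*-1}$. Let $F(z)$ be the product of the following factors:

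- the indicator of the event, with $S_{l,k}$ replaced by $z_{l,k}-z_o$;
- for each $(l,k)\ne(l^*,k^*)$, the probability that this group sums to $z_{l,k}-z_{l,k-1}$;
- the probability that the remaining variables of group $(l^*,k^*)$ sum to $z_{l^*,k^*}-z_*$.

Then $h(j)$ is the sum of $F$ over $\{z_o=0,\ z_*-z_-=j\}$, and this sum has finitely many nonzero terms.

The function $F$ is a product of log-concave functions of coordinate differences. Hence $F\preceq F$, and $F$ is unchanged when the same integer is added to all coordinates.

Let $G(a,c)$ be the sum of $F$ over $\{z_-=a,\ z_*=c\}$. Translation invariance gives $G(a,c)=h(c-a)$, and Section 3.2.2 gives $G\preceq G$. Therefore

$$h(0)h(2)=G(1,1)\,G(0,2)\le G(0,1)\,G(1,2)=h(1)^2.\qquad∎$$

### B.3 Proof of Lemma 3

We build a table of paths with $L$ rows and $L$ columns. Row $l$ has law $\nu_l$, and the rows are ordered like the $q_l$. We then take one path from each row, all in different columns.

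**Ordering the rows.** For a scalar $q$,

$$\pi_q(s)\propto\Big(\frac q{1-q}\Big)^{s_K}\prod_k\binom n{s_k-s_{k-1}}.$$

The binomial factors and the indicator of $R$ satisfy $F\preceq F$. Also, $a^{s_K}\preceq c^{s_K}$ for $0<a\le c$. Hence $\nu_l\preceq\nu_{l'}$ whenever $q_l\le q_{l'}$.

List the $LK$ coordinates path by path. Let $f$ and $g$ be the marginals of $\nu_l$ and $\nu_{l'}$ on an initial segment of this list. By Section 3.2.2, $f\preceq g$. Thus, for values $x\le x'$ of all but the last coordinate of the segment, and values $y>y'$ of the last,

$$f(x,y)\,g(x',y')\le f(x,y')\,g(x',y).$$

Sum this over $y>c\ge y'$, for each integer $c$. The result says that the conditional law of the last coordinate given $x$ under $\nu_l$ is stochastically smaller than its conditional law given $x'$ under $\nu_{l'}$.

Take independent uniform variables $U_{j,k}$. For each $l$, generate $(Z^l_1,\dots,Z^l_L)\sim\nu_l$ one coordinate at a time, by applying the conditional quantile function to $U_{j,k}$. The same uniform variables serve for all rows. By induction along the list,

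$$Z^l_{j,k}\le Z^{l'}_{j,k}\quad\text{for all }j,k,\text{ whenever }q_l\le q_{l'}.$$

**Taking one path from each row.** For a permutation $\sigma$ of $\{1,\dots,L\}$, set $S_l=Z^l_{\sigma(l)}$, and let $\nu^\sigma$ be the law of $(S_1,\dots,S_L)$. Suppose that $q_l\le q_{l'}$. Since row $l'$ lies in $R$,

$$S_{l,k}=Z^l_{\sigma(l),k}\le Z^{l'}_{\sigma(l),k}\le Z^{l'}_{\sigma(l'),k}+b_k=S_{l',k}+b_k.$$

So $\nu^\sigma(E_q)=1$.

**Counting entropy.** Let $H$ denote Shannon entropy, and put $h_{l,j}=H(Z^l_j\mid Z^l_1,\dots,Z^l_{j-1})$. Then $\sum_jh_{l,j}=H(\nu_l)$.

Given the first $j-1$ columns of the whole table, the law of $Z^l_j$ depends only on the first $j-1$ entries of its own row. Its conditional entropy given those columns is therefore $h_{l,j}$. Apply the chain rule to $(S_1,\dots,S_L)$ in column order. Conditioning on less can only increase entropy, so

$$H(\nu^\sigma)\ge\sum_lh_{l,\sigma(l)}.$$

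Each row is exchangeable, so $c_l=\mathbb E\log\pi_{r_l}(Z^l_j)$ does not depend on $j$. By (1),

$$\log(\pi_{r_1}\otimes\dots\otimes\pi_{r_L})(E_q)\ge H(\nu^\sigma)+\sum_lc_l\ge\sum_l\big(h_{l,\sigma(l)}+c_l\big).$$

The average of the right side over all $\sigma$ is

$$\frac1L\sum_l\big(H(\nu_l)+Lc_l\big)=-\frac1L\sum_l\mathrm{KL}\big(\nu_l\,\|\,\pi_{r_l}^{\otimes L}\big).\qquad∎$$

## Appendix C. Proof of Theorem 2

**Reduction to uniform average laws.** Transform each score $X$ of the first agent into

$$U=\bar F(X-)+\xi\,\big(\bar F(X)-\bar F(X-)\big),$$

where $\xi$ is an independent uniform variable. Within each interim, the average law of these variables is the uniform law $\lambda$ on $[0,1]$. Almost surely, $X\le t$ if and only if $U\le\bar F(t)$, for all $t$ (Rüschendorf, 2009).

Transform the second agent in the same way with $\bar G$. Let $\tilde D_k$ be the difference of counts for the transformed scores. If $\bar F(t)\le\bar G(t)$, then $D_k(t)\le\tilde D_k(\bar F(t))$. The reverse inequality holds if $\bar F(t)\ge\bar G(t)$. A false claim at interim $k$ therefore implies $\sup_t|\tilde D_k(t)|>b$.

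Put $m=nk$ and $A=\{\sup_t|\tilde D_k(t)|\le b\}$. Take the two samples as the two groups.

**The event $A$ has property (AF).** First impose the bound at finitely many thresholds, which cut the line into $d$ cells. The difference of the two vectors of cell counts must lie in

$$B=\Big\{x\in\mathbb Z^d:\ \sum_ix_i=0,\ \ |x_1+\dots+x_j|\le b\text{ for all }j\Big\}.$$

This set is M-convex. To see it, take $x,y\in B$ with $x_i>y_i$. Let $s_0=0,s_1,\dots,s_d=0$ be the partial sums of $x-y$.

- If $s_i>0$, take the first $j>i$ with $s_j\le0$.
- Otherwise $s_{i-1}<0$, and we take the last $j<i$ with $s_{j-1}\ge0$.

In both cases $x_j<y_j$. Each partial sum that changes when $x$ becomes $x-e_i+e_j$ moves one step towards that of $y$. Hence $x-e_i+e_j\in B$.

Let $a_1,\dots,a_m$ and $a'_1,\dots,a'_m$ be the vectors of cell probabilities in the two samples. Put $\kappa=(2b,\dots,2b)$, so that $B+\kappa\subset\mathbb N^d$, and define

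$$g(z)=\sum_{x\in B}z^{x+\kappa}\prod_{i=1}^m\langle a_i',z\rangle.$$

By (L1) and (L2), $\mathcal N(g)$ is Lorentzian. The coefficient of $z^{\beta+\kappa}$ in $g$ is the probability of the event given that the first sample has cell counts $\beta$. Therefore

$$\Phi=\partial_{a_1}\cdots\partial_{a_m}\partial^\kappa\mathcal N(g).$$

By (L3), this is a bilinear form in $(a_1,a_2)$ with nonnegative entries and at most one positive eigenvalue. Its Gram matrix on two nonnegative vectors has a nonpositive determinant, which is (AF). The same argument applies to the second sample. Letting the thresholds increase to the rationals proves (AF) for $A$.

**Comparison with the i.i.d. case.** We may mix each law with $\lambda$, with weight $\varepsilon$, and let $\varepsilon\to0$ at the end. This preserves the average laws and ensures the positivity condition of Lemma 1. That lemma and data processing give mixtures $Q,Q'$ with

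$$\log\mathbb P(A)\ge\log\big(Q^{\otimes m}\otimes Q'^{\otimes m}\big)(A)+m\,\mathrm{KL}(\lambda\,\|\,Q)+m\,\mathrm{KL}(\lambda\,\|\,Q'). \tag{6}$$

The densities of $Q$ and $Q'$ are bounded above and away from zero, because their weights are positive.

Let $\nu=\lambda^{\otimes2m}(\cdot\mid A)$. The event $A$ is invariant under permutations within samples and under exchanging the samples. All $2m$ coordinates thus have the same law under $\nu$. Moreover, $A$ depends only on the ranks, so under $\lambda^{\otimes 2m}$ it is independent of the pooled order statistics. This common law is therefore $\lambda$, and

$$\mathrm{KL}\big(\nu\,\|\,Q^{\otimes m}\otimes Q'^{\otimes m}\big)=-\log\big(1-\gamma_m(b)\big)+m\,\mathrm{KL}(\lambda\,\|\,Q)+m\,\mathrm{KL}(\lambda\,\|\,Q').$$

By (1) and (6), $\mathbb P(A^c)\le\gamma_m(b)$. When all scores have the same continuous law, every claim is false and the bound is attained.

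**All interims.** Condition on the data up to the first interim $k$ with $\sup_t|\tilde D_k(t)|>b$. Take the first $t$, in a fixed enumeration of the rationals, at which the bound is exceeded.

The variable $\tilde D_K(t)-\tilde D_k(t)+n(K-k)$ is a sum of independent Bernoulli variables with integer mean $n(K-k)$. Such a mean is also a median (Jogdeo and Samuels, 1968). Hence $|\tilde D_K(t)|>b$ with conditional probability at least $1/2$. It follows that

$$\mathbb P\Big(\max_{k\le K}\sup_t|\tilde D_k(t)|>b\Big)\le2\,\mathbb P\Big(\sup_t|\tilde D_K(t)|>b\Big)\le2\gamma_{nK}(b).\qquad∎$$
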